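# MOSCO STABILITY OF PROXIMAL FLOWS FORCES A REFLEXIVE BANACH SPACE TO BE NEAR-HILBERT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butnariu and Resmerita proved that, for suitable Legendre functions $f$ on a reflexive Banach space $X$, the proximal mapping relative to $f$ is stable under Mosco convergence. We ask whether this stability survives iteration with vanishing step size, as it does for the square of a Hilbert norm. We prove that if it survives for even one Legendre function, then $X$ has type $2-\varepsilon$ and cotype $2+\varepsilon$ for every $\varepsilon\in(0,1)$. In every other reflexive space, whenever $\nabla f$ is a homeomorphism, each point of $\operatorname{int}\operatorname{dom}f$ is the initial point of two different proximal flows of a single Lipschitz convex function. We also give a sufficient condition for stability and show that it can hold in a space which is not isomorphic to a Hilbert space.

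*2020 Mathematics Subject Classification.* Primary 47J35, 46B07; Secondary 49J53, 52A41, 90C31.

*Key words and phrases.* Doubly nonlinear equation, Legendre function, mirror flow, Mosco convergence, proximal mapping, type and cotype.

## 1. Preliminaries

Throughout, $X$ is a real reflexive Banach space, and $\|\cdot\|$ stands for the norms of both $X$ and $X^*$. We fix a Legendre function $f:X\to(-\infty,+\infty]$ (see [3, Definition 5.2]) and put
$$g=f^*,\qquad \Omega=\operatorname{int}\operatorname{dom}g .$$
The Gâteaux derivative $\nabla f$ maps $\operatorname{int}\operatorname{dom}f$ bijectively onto $\Omega$, with inverse $\nabla g$. By $\mathcal L$ we denote the class of convex Lipschitz functions on $X$ which are bounded from below. The next fact comes from [4]; see also [7, Proposition 1.1].

**Proposition 1.1.** *If $\varphi\in\mathcal L$ and $\xi\in\Omega$, then exactly one $x\in\operatorname{int}\operatorname{dom}f$ satisfies $\xi\in\nabla f(x)+\partial\varphi(x)$. It is denoted $\operatorname{Prox}^f_\varphi(\xi)$.*

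The proximal point method with step $\tau>0$ iterates $\nabla f\circ\operatorname{Prox}^f_{\tau\varphi}$. Its orbit starting at $\xi^0\in\Omega$ is therefore determined by
$$(\xi^{k-1}-\xi^k)/\tau\in\partial\varphi(\nabla g(\xi^k)). \tag{1.1}$$
We call the piecewise affine curve with value $\xi^k$ at time $k\tau$ the *polygon of* $(\varphi,\tau,\xi^0)$. The continuous counterpart of (1.1) is
$$-u'(t)\in\partial\varphi(\nabla g(u(t)))\quad\text{for almost every }t. \tag{1.2}$$
A *solution*, or *proximal flow*, is a Lipschitz curve in $\Omega$ satisfying (1.2). For $x=\nabla g(u)$ this is the doubly nonlinear equation $\frac{d}{dt}\nabla f(x)+\partial\varphi(x)\ni0$, also known as the mirror flow. Polygons and solutions inherit the Lipschitz constant of $\varphi$.

We write $\text{M-lim}\,\varphi_n=\varphi$ for Mosco convergence, which means that:

(M1) $\liminf\varphi_{i_n}(x_n)\ge\varphi(x)$ for every subsequence $\{\varphi_{i_n}\}$, whenever $x_n\to x$ weakly;

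(M2) every $x$ is the strong limit of a sequence $\{x_n\}$ with $\varphi_n(x_n)\to\varphi(x)$.

Suppose that $\text{M-lim}\,\varphi_n=\varphi$, that these functions have a common lower bound, and that $\xi_n\to\xi$ in $\Omega$. Butnariu and Resmerita [7, Theorem 2.1] showed that $\operatorname{Prox}^f_{\varphi_n}(\xi_n)\to\operatorname{Prox}^f_\varphi(\xi)$ strongly if, for instance, $f$ is totally convex and strongly coercive. Every reflexive space carries such functions. Their motivation was the stability of algorithms, and algorithms take many steps. This leads to the following notion.

**Definition 1.2.** The function $f$ is *stable* if the following holds. Let $\varphi_n,\varphi\in\mathcal L$ have a common Lipschitz constant and a common lower bound. Let $\text{M-lim}\,\varphi_n=\varphi$, $\xi_n\to\xi$ in $\Omega$ and $\tau_n\to0$, and let $u_n$ be the polygon of $(\varphi_n,\tau_n,\xi_n)$. Then there is $T>0$ such that $\{u_n(t)\}$ and $\{\nabla g(u_n(t))\}$ converge strongly for each $t\in[0,T]$.

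In a Hilbert space $\frac12\|\cdot\|^2$ is stable, by the exponential formula and the nonlinear Trotter–Kato theorem (see [1], [6]). The Hilbert space theory is applied to limits of certain mirror flows in [5]. For nonlinear $\nabla f$, solutions of (1.2) have been obtained by compactness arguments [8], [9], [15]. DiBenedetto and Showalter [8] proved a uniqueness theorem in which one of the two operators is linear and self-adjoint, and they gave particular pairs of operators for which uniqueness fails. Such examples leave open whether a good choice of $f$ can repair the difficulty. Our question is: *which spaces carry a stable Legendre function?*

A Banach space is *near-Hilbert* if it has type $2-\varepsilon$ and cotype $2+\varepsilon$ for every $\varepsilon\in(0,1)$. Our main result, Theorem 2.1, says that only near-Hilbert spaces carry stable functions. Section 3 contains a stability criterion and shows that "near-Hilbert" cannot be replaced by "isomorphic to a Hilbert space". Section 4 collects consequences. We do not decide whether every reflexive near-Hilbert space carries a stable function.

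We need two known facts from the local theory of Banach spaces.

**Proposition 1.3.** (i) *If $X$ is not near-Hilbert, then for some $p\in(1,\infty)\setminus\{2\}$ every closed hyperplane of $X^*$ contains $2$-isomorphic copies of $\ell_p^N$ for all $N$.*

(ii) *Given $p\in(1,\infty)$, $m\in\mathbb N$ and $L,\varepsilon>0$, there is $N$ such that every $L$-Lipschitz real function on the unit sphere of $\ell_p^N$ has oscillation at most $\varepsilon$ on the unit sphere of some subspace isometric to $\ell_p^m$.*

For (i), Pisier's $K$-convexity theorem [14] shows that $X^*$ is not near-Hilbert either. By the theorem of Maurey, Pisier and Krivine [11], [12], some $\ell_p$ with $p\ne2$ is finitely representable in $X^*$. If $p=1$ or $p=\infty$, then so is $\ell_{3/2}$. Taking blocks of length two gives copies inside a hyperplane. Statement (ii) is the stabilization principle for block bases of Odell, Rosenthal and Schlumprecht [13], applied to the unit vector basis.

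## 2. Mosco instability of the proximal flows

The main result is stated below. The continuity hypothesis in (b) holds, in particular, for Fréchet differentiable, totally convex Legendre functions, which occur in [7, Corollary 3.4].

**Theorem 2.1.** *Let $X$ be a reflexive Banach space which is not near-Hilbert, and let $f$ be any Legendre function on $X$.*

(a) *The function $f$ is not stable.*

(b) *Suppose that $\nabla f$ and $\nabla g$ are norm-to-norm continuous, and let $\bar\xi\in\Omega$. Then there exist $\varphi\in\mathcal L$ with $\partial\varphi(X)$ relatively compact, a number $R>0$, and two solutions $u^+,u^-$ of (1.2) on $[0,R]$ which start at $\bar\xi$ and coincide on no interval $[0,t]$, $t>0$. Moreover, for some $\tau_n\to0$ and $\xi_n^\pm\to\bar\xi$, the polygons of $(\varphi,\tau_n,\xi_n^\pm)$ converge uniformly on $[0,R]$ to $u^\pm$.*

The proof is divided into lemmas. We first build flows in $\ell_p^5$ which turn an arbitrarily small difference of initial points into one of fixed size. They depend only on the direction of the gradient, so they can be run on any copy of $\ell_p^5$ on which $g$ is almost radial. We then arrange for one convex function to run infinitely many of them in succession.

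The first lemma reduces (a) to (b).

**Lemma 2.2.** *If $f$ is stable, then $\nabla f$ and $\nabla g$ are norm-to-norm continuous.*

*Proof of Lemma 2.2.* Taking $\varphi_n=\varphi=0$ gives the continuity of $\nabla g$.

Let $x_n\to x$ in $\operatorname{int}\operatorname{dom}f$. Since $\nabla f$ is norm-to-weak continuous, the sequence $a_n=\nabla f(x_n)-\nabla f(x)$ is weakly null. The functions $\varphi_n=|\langle a_n,\cdot-x_n\rangle|$ are nonnegative, equi-Lipschitz and tend to $0$ pointwise, so $\text{M-lim}\,\varphi_n=0$. Monotonicity gives
$$\langle a_n,\nabla g(\nabla f(x)+ta_n)-x_n\rangle\le0,\qquad 0\le t\le1.$$
By (1.1), the polygon of $(\varphi_n,1/n,\nabla f(x))$ equals $\nabla f(x)+ta_n$ on $[0,1]$. Stability forces $a_n\to0$ strongly. □

**Lemma 2.3.** *Let $\nabla g$ be continuous and $\varphi\in\mathcal L$. Let $u_n$ be solutions of (1.2), or polygons for $\varphi$ with steps tending to zero.*

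(i) *If $u_n\to u$ uniformly on $[0,T]$ and $u([0,T])\subset\Omega$, then $u$ is a solution.*

(ii) *If $\partial\varphi(X)$ is relatively compact and $\{u_n(0)\}$ converges, then a subsequence of $\{u_n\}$ converges uniformly on $[0,T]$.*

*Proof of Lemma 2.3.* In (i) we have $-u_n'\in\partial\varphi(x_n)$, where $x_n(t)$ is the value of $\nabla g\circ u_n$ at $t$ or at the next node. The functions $x_n$ converge uniformly to $x=\nabla g\circ u$, and $u_n'\to u'$ weakly in $L^2(0,T;X^*)$. The subgradient inequality therefore gives
$$\int_s^t\big(\varphi(x)-\varphi(y)+\langle u',x-y\rangle\big)\le0,\qquad y\in X,\ s<t.$$
Differentiation at the Lebesgue points of $u'$ proves (i). Statement (ii) follows from the Arzelà–Ascoli theorem. □

Fix $p$ as in Proposition 1.3(i), and let $p'$ be its conjugate exponent. Put $j(s)=|s|^{p-1}\operatorname{sgn}s$ and $Jz=(j(z_i))_i$ for $z\in\mathbb R^m$. The Euclidean norm is denoted $|\cdot|$. A statement containing $\pm$ is to be read with all upper signs or with all lower signs.

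For $a\in\mathbb R^3\setminus\{0\}$ let $P_az=z-sa$, where $s\ge0$ is the least number with $\langle a,J(z-sa)\rangle\le0$. The mapping $P_a$ is positively homogeneous.

**Lemma 2.4.** *There exist constants $c\ge0$, $B>0$ and unit vectors $a_m\in\ell_p^3$ such that the following holds for all sufficiently large even $k_0$ and all even $k>k_0$. Let*
$$\delta=3(c+1)2^{-k},\qquad 1\le\alpha\le3,\qquad \delta\le\pm\eta\le11\delta .$$
*Starting at $(\alpha,\eta,0)$, apply $P_{a_m}$ for $m=6k,6k-1,\dots,6k_0+1$, in this order. Then the step with index $m$ has length at most $B2^{-m/6}$, and the final point $z$ satisfies*
$$2<\pm2(2^{k_0}z_2-cz_1)<10. \tag{2.1}$$

*Proof of Lemma 2.4.* There are $c,\gamma\ge0$ such that
$$j(\gamma+\tfrac12)-j(\gamma-\tfrac12)=6\,[j(2c+3)-j(2c-3)]. \tag{2.2}$$
Indeed, at $c=\gamma=0$ the left side is the smaller one. If $p>2$, the left side tends to infinity with $\gamma$. If $p<2$, the right side tends to zero as $c\to\infty$. This is the only place where $p\ne2$ is used.

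Put $\beta=6\gamma-4c$ and $b_0=j(\gamma\pm\frac12)-6j(2c\pm3)$. By (2.2), $b_0$ does not depend on the sign.

For $a\in\mathbb R^2\setminus\{0\}$ and $b\in\mathbb R$, consider the planar operation $y\mapsto y-sa$, where $s\ge0$ is least with $\langle a,J(y-sa)\rangle\le b$. Perform it for the following six pairs $(a,b)$, in order:
$$((1,0),j(c+1)),\quad((-1,0),-j(c-1)),\quad((0,1),j(\beta)),$$
$$((0,-1),-j(\beta)),\quad((1,-6),b_0),\quad((-1,6),-b_0).$$
Let $H=33(c+\gamma+1)$ and
$$Q^+=[c+1,H]\times[-H,H],\qquad Q^-=[-H,c-1]\times[-H,H].$$
The first four operations send every point of $Q^\pm$ to $(c\pm1,\beta)$. The last two preserve $6y_1+y_2$ and lead to the unique point of the corresponding line at which $j(y_1)-6j(y_2)=b_0$. This point is
$$y^\pm=(\gamma\pm\tfrac12,\ 2c\pm3).$$
If $\pi$ interchanges the two coordinates, then $\frac12\pi y^\pm$ lies in the interior of $Q^\pm$.

We now make these operations homogeneous. For $t>0$ and $\hat a=(-t^{p-1}b,a)\in\mathbb R^3$ we have
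$$P_{\hat a}(r,ty)=(r+t^pbs,\ t(y-sa)),$$
where $s\ge0$ is least with $\langle a,J(y-sa)\rangle\le b\,j(r+t^pbs)$. As a function of $s\in\mathbb R$, the difference of the two sides decreases strictly from $+\infty$ to $-\infty$. Hence $s$ is continuous in $(t,r,y)$, also at $t=0$. For $t=0$ and $r=1$ it is the parameter of the planar operation.

Consequently, the six mappings $P_{\hat a}$ take $(1,ty)$ to $r'(1,ty')$ by steps of length $O(t)$, where $r'=1+O(t^p)$ and $y'\to y^\pm$ as $t\to0$, uniformly for $y\in Q^\pm$.

Let $a_{6i},\dots,a_{6i-5}$ be the normalizations of the six vectors $(-2^{-i(p-1)}b,\pi^ia)$. For large $i$, the corresponding six mappings take the cone
$$C_i^\pm=\{r(1,2^{-i}\pi^iy):r>0,\ y\in Q^\pm\}$$
into $C_{i-1}^\pm$, and they multiply $r$ by $1+O(2^{-ip})$. The initial point belongs to $C_k^\pm$. So, for large $k_0$, the first coordinate stays close to $\alpha$, and the bound on the steps follows.

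The final point is $r(1,2^{-k_0}y)$, where $r-\alpha$ and $y_1-(c\pm\frac32)$ tend to zero uniformly as $k_0\to\infty$. The middle term of (2.1) is thus close to $3\alpha\in[3,9]$. □

We say that $y\in\mathbb R^5$ is *$\omega$-aligned* with $z\in\mathbb R^5$ if $y\ne0$ and
$$\langle y,z\rangle\ge(1-\omega)\|y\|_{p'}\|z\|_p .$$
Put $w=(1,1,1,0,0)$ and $v=(0,0,0,1,0)$.

**Lemma 2.5.** *There exist a linear functional $\ell$ on $\mathbb R^5$ and a set $\Delta\subset(0,1/11]$ with $\inf\Delta=0$ such that, for each $\delta\in\Delta$, some sublinear function $\sigma_\delta$ on $\mathbb R^5$ and some $\omega_\delta\in(0,1/4]$ have the following properties.*

(i) *Every subgradient of $\sigma_\delta$ is within $\ell_p$-distance $1/100$ of $(0,-1,0,0,0)$.*

(ii) *Let $S,\alpha\in[1,3]$ and $\delta\le\pm\eta\le11\delta$. Let $z:[0,S]\to\mathbb R^5$ be Lipschitz, with $z(0)=\alpha w+\eta v$. Suppose that, for almost every $s$, we have $-z'(s)\in\partial\sigma_\delta(y)$ for some $y$ which is $\omega_\delta$-aligned with $z(s)$. Then $2<\pm\ell(z(S))<10$.*

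*Proof of Lemma 2.5.* Write $z=(z_1,z_2,\hat z)$ with $\hat z\in\mathbb R^3$. Take a large even $k_0$. Let $\Delta$ consist of the numbers $\delta$ of Lemma 2.4, and let $\ell(z)=2(2^{k_0}z_4-cz_3)$. With $q_m=1+1/m$ and $h_m=1/(10m^2)$ define
$$\sigma_\delta(y)=-y_2+\sum_{m=6k_0+1}^{6k}m^{-2}\max\Big\{|y_2-q_my_1|,\ h_m\big(y_1+8^{1-p}\langle a_m,\hat y\rangle_+\big)\Big\}.$$
Property (i) holds when $k_0$ is large.

We first prove (ii) in the exact case $-z'\in\partial\sigma_\delta(Jz)$. By (i), $z_1\in[0.97,3.03]$ and $z_2\in[1,6.03]$. The function $q=j(z_2/z_1)$ is strictly increasing, with derivative bounded by a constant depending only on $p$. Also $q(0)=1$ and $q(1)>(5/4)^{p-1}$. Hence, for large $k_0$, it crosses the disjoint intervals $[q_m-2h_m,q_m+2h_m]$ before time $1$, in decreasing order of $m$.

The $m$-th summand can move $\hat z$ only in the direction $-a_m$, and only while $\langle a_m,J\hat z\rangle\ge0$. Thus $\|\hat z\|_p$ does not increase, so it is at most $4$. At $y=Jz$ the second entry of the $m$-th maximum therefore lies between $h_my_1$ and $2h_my_1$.

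It follows that this summand does not move $\hat z$ while $|q-q_m|>2h_m$. While $|q-q_m|<h_m$, it moves $\hat z$ with speed $8^{1-p}m^{-2}h_m$ as long as $\langle a_m,J\hat z\rangle>0$. The time available allows a displacement of at least a fixed positive multiple of $m^{-6}$, which exceeds $B2^{-m/6}$ for large $k_0$. So the $m$-th crossing acts on $\hat z$ exactly as $P_{a_m}$, and Lemma 2.4 gives the conclusion.

Now fix $\delta$ and suppose that no $\omega_\delta$ works. Take counterexamples $z^n$ with alignment parameters tending to zero, extended as constants to $[0,3]$. Along a subsequence the sign is fixed, the parameters $S,\alpha,\eta$ converge, and $z^n\to z$ uniformly. By (i), $z_2\ge1$. The normalized aligned vectors therefore converge to $Jz(s)/\|Jz(s)\|_{p'}$.

The mapping $\partial\sigma_\delta$ is upper semicontinuous, has compact convex values, and is invariant under positive scaling of its argument. Mazur's lemma gives $-z'\in\partial\sigma_\delta(Jz)$ almost everywhere on the limiting interval $[0,S]$. This contradicts the exact case. □

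For the remaining lemmas we assume the hypotheses of Theorem 2.1(b). Choose $R\in(0,1]$ and $M\ge1$ such that the closed ball $B(\bar\xi,4R)$ lies in $\Omega$ and $\|\nabla g\|\le M$ on it. Write $X^*=\mathbb Re\oplus Z$, where $\|e\|=1$ and $Z$ is a closed hyperplane. Put $C_0=6000$. For a compact set $K\subset\Omega$ and $r>0$ let
$$\nu_K(r)=\inf\{g(b+\zeta)-g(b)-\langle\zeta,\nabla g(b)\rangle:\ b\in K,\ \|\zeta\|\ge r\}.$$

**Lemma 2.6.** *Let $K\subset B(\bar\xi,2R)$ be compact, $0<\rho\le R/C_0$ and $\varepsilon>0$.*

(i) *We have $\nu_K(r)>0$ for every $r>0$.*

(ii) *There is a linear mapping $U:\mathbb R^5\to Z$ such that $\frac12\rho\|z\|_p\le\|Uz\|\le\rho\|z\|_p$ and*
$$|g(b+Uz)-g(b+U\tilde z)|\le\varepsilon\quad\text{whenever } b\in K,\ \|z\|_p=\|\tilde z\|_p\le C_0 .$$

(iii) *Let $U$ be as in (ii) and $b\in K$. Let $G$ be convex and differentiable near the ball $\{\|z\|_p\le C_0\}$, with $|G(z)-g(b+Uz)|\le\varepsilon'$ on this ball. If $z\ne0$ lies in the ball, $0<\omega<1$, and*
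$$\varepsilon+2\varepsilon'\le\omega\,\nu_{\{b\}}(\rho|z|/6),$$
*then $\nabla G(z)$ is $\omega$-aligned with $z$.*

*Proof of Lemma 2.6.* (i) Since $\nabla f$ is continuous and $\nabla g(K)$ is compact, there is $s>0$ such that
$$f(x+h)\le f(x)+\langle b,h\rangle+rs/2\quad\text{for } b\in K,\ x=\nabla g(b),\ \|h\|\le s.$$
The Fenchel inequality at $(b+\zeta,x+h)$ gives $g(b+\zeta)-g(b)-\langle\zeta,x\rangle\ge\langle\zeta,h\rangle-rs/2$. Taking the supremum over $h$ yields $\nu_K(r)\ge rs/2$.

(ii) By Proposition 1.3(i), for every $N$ there is $\tilde U:\ell_p^N\to Z$ satisfying the required norm estimates. Choose a sufficiently fine finite net of pairs $(b,t)$ in $K\times[0,C_0]$, independently of $N$. The functions $z\mapsto g(b+t\tilde Uz)$ are $MR$-Lipschitz on the unit sphere. For $N$ large, Proposition 1.3(ii) can be applied to them one after another. This gives an isometric copy of $\ell_p^5$ on whose unit sphere they all have oscillation at most $\varepsilon/2$. Restrict $\tilde U$ to this copy.

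(iii) Put $y=\nabla G(z)$, $E=\varepsilon+2\varepsilon'$ and $\nu=\nu_{\{b\}}(\rho|z|/6)$. If $\|\tilde z\|_p=\|z\|_p$, then $\langle y,\tilde z-z\rangle\le G(\tilde z)-G(z)\le E$. Hence
$$\|y\|_{p'}\|z\|_p\le\langle y,z\rangle+E.$$
Since $\|Uz\|\ge\rho|z|/6$, we also have
$$\langle y,z\rangle\ge G(z)-G(0)\ge\tfrac12[g(b+Uz)+g(b-Uz)]-g(b)-E\ge\nu-E>0.$$
Together these give $\langle y,z\rangle\ge(1-E/\nu)\|y\|_{p'}\|z\|_p$. □

We write points of $X^*$ as $\bar\xi+\theta e+\zeta$ with $\zeta\in Z$. For $i\ge1$ let $\theta_i=2^{-i}R$ and $I_i=[\theta_{i+1},\theta_i]$. The next lemma uses $\theta$ as a clock.

**Lemma 2.7.** *There exist $b_i\in(0,R/8]$ and $S_i\in(0,1]$, with $b_i\to0$, having the following property. Let $\psi_i$, $i\ge1$, be continuous sublinear functions on $X$ such that $\partial\psi_i(0)$ is a compact subset of $Z\cap B(0,b_i)$. Then there is a $2$-Lipschitz function $\varphi\in\mathcal L$, with $\partial\varphi(X)$ relatively compact, such that every solution $u=\bar\xi+\theta e+\zeta$ on $[0,R]$ starting in $B(\bar\xi,R)$ satisfies:*

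(i) *$3/4\le\theta'\le5/4$ almost everywhere.*

(ii) *If $\theta(0)=\theta_{N+1}$, $\|\zeta(0)\|\le b_N$ and $i\le N$, then almost everywhere on the time interval where $\theta\in I_i$,*
$$-\zeta'\in\lambda\,\partial\psi_i(\nabla g(u)),$$
*where $\lambda$ is a measurable function with values in $[0,1]$ whose integral over this interval belongs to $[S_i,3S_i]$.*

*Proof of Lemma 2.7.* The function $h(\theta)=\langle e,\nabla g(\bar\xi+\theta e)\rangle$ is continuous and strictly increasing on $[0,R]$. Let $I_i^1\subset I_i^2\subset I_i^3$ be the closed intervals concentric with $I_i$ of lengths $\frac12|I_i|$, $\frac58|I_i|$ and $\frac34|I_i|$. Let $D_i$ be the signed distance to the interval $h(I_i^2)$, negative inside it. This is a convex $1$-Lipschitz function on $\mathbb R$. Choose $d_i>0$ such that
$$D_i\circ h\le-2d_i\ \text{ on } I_i^1,\qquad D_i\circ h\ge2d_i\ \text{ on }[0,R]\setminus I_i^3,$$
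and put $d_0=d_1$. For $\theta\in I_i$ and $k\ne i$, monotonicity also gives $D_k(h(\theta))\ge2\min\{d_{i-1},d_{i+1}\}$.

Choose a decreasing sequence $r_i\in(0,R]$ such that $x=\nabla g(\bar\xi+\theta e+\zeta)$ satisfies
$$|\langle e,x\rangle-h(\theta)|\le\min\{d_{i-1},d_i,d_{i+1}\}\quad\text{whenever }\theta\in I_i,\ \|\zeta\|\le r_i. \tag{2.3}$$
Set $b_i=2^{-i-2}\min\{r_i,d_i/(2M)\}$, $S_i=\frac45|I_i^1|$, and
$$\varphi_0(x)=-\langle e,x\rangle+\sum_{i\ge1}\max\big\{2^{-i-2}D_i(\langle e,x\rangle),\ \psi_i(x)\big\}. \tag{2.4}$$
The summands have summable Lipschitz constants, so $\partial\varphi_0$ can be computed term by term. Its range is relatively compact, and $\varphi_0$ is $2$-Lipschitz. Let $\varphi$ be the maximum of $\varphi_0$ and a constant so low that $\varphi=\varphi_0$ on $B(0,M+1)$. The solutions in question stay in $B(\bar\xi,3R)$, so they are solutions for $\varphi_0$. Since $\sum_i2^{-i-2}=1/4$, property (i) follows.

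Suppose that $\theta\in I_i$ and $\|\zeta\|\le r_i$. For all $k$ we have $|\psi_k(x)|\le Mb_k<2^{-k-2}d_k$. By (2.3), the first entry is strictly larger in every maximum of (2.4) with index $k\ne i$. In the $i$-th maximum, the first entry is strictly larger if $\theta\notin I_i^3$, and the second is strictly larger if $\theta\in I_i^1$.

The inclusion in (ii) therefore holds with $\lambda=1$ for $\theta\in I_i^1$ and $\lambda=0$ for $\theta\notin I_i^3$. At the other times take the least admissible $\lambda\in[0,1]$, which is measurable. By (i),
$$S_i\le\int\lambda\le\tfrac43|I_i^3|\le3S_i .$$

It remains to check that $\|\zeta\|\le r_i$ while $\theta\in I_i$. Each crossing takes less than one unit of time. As long as the required bounds have held, the inclusion gives $\|\zeta\|\le b_N+\sum_{k=i}^Nb_k<r_i$. By continuity they never fail. □

The last lemma joins the preceding constructions.

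**Lemma 2.8.** *The functions $\psi_i$ in Lemma 2.7 can be chosen so that there are nonempty closed sets $F_n^\pm\subset\{\theta=\theta_{4n+1},\ \|\zeta\|\le b_{4n}\}$ with the following properties: $F_n^+\cap F_n^-=\varnothing$, and every solution on $[0,R]$ starting in $F_N^\pm$ meets $F_n^\pm$ for all $n\le N$.*

*Proof of Lemma 2.8.* We first choose the parameters; their order matters. Let $\|\ell\|$ be the norm of $\ell$ on $\ell_p^5$. Fix $\varepsilon_0\in(0,1]$ such that $|\ell(z)|\le1$ for $|z|\le\varepsilon_0$. Let $K_1=\bar\xi+[0,R]e$. For all $n\ge1$ put
$$\rho_n=C_0^{-1}\min\{S_ib_i:\ 4n-3\le i\le4n\},$$
and choose $\delta_{n-1}\in\Delta$ with
$$16MC_0\|\ell\|\delta_{n-1}\le\min\{\rho_n,\ \nu_{K_1}(\rho_n\varepsilon_0/6)\}. \tag{2.5}$$
Next we proceed recursively, starting with $U_0=0$. Given $U_{n-1}$ and $\varepsilon_{n-1}$, let $K_n=K_1+[-1,1]U_{n-1}v$ and choose $\varepsilon_n>0$ with
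$$\varepsilon_n\le\min\{\varepsilon_{n-1}/2,\ \delta_n\rho_n/4\},\qquad 3M\varepsilon_n\le\omega_{\delta_n}\nu_{K_n}(\rho_n\varepsilon_{n-1}/36). \tag{2.6}$$
Let $U_n$ be given by Lemma 2.6(ii) for $K_n,\rho_n,\varepsilon_n$. Define
$$F_n^\pm=\{\bar\xi+\theta_{4n+1}e+\eta U_nv+\chi:\ \delta_n\le\pm\eta\le11\delta_n,\ \chi\in Z,\ \|\chi\|\le\varepsilon_n\}.$$
These sets are closed, and on them $\|\zeta\|\le2\rho_n\le b_{4n}$. Their distance is at least $\delta_n\rho_n-2\varepsilon_n>0$.

Put $A_nz=U_nz-\delta_{n-1}\ell(z)U_{n-1}v$. By (2.5), $A_n$ is injective and $\|A_n\|\le2\rho_n$. We set $\psi_i=S_i^{-1}\sigma\circ A^*$, with $A$ and $\sigma$ as follows.

| $i$ | $A$ | $\sigma(y)$ |
|---|---|---|
| $4n$ | $U_n$ | $-\langle w,y\rangle$ |
| $4n-1$ | $U_n$ | $\sigma_{\delta_n}(y)$ |
| $4n-2$ | $A_n$ | $400\lvert y\rvert$ |
| $4n-3$ | $U_n$ | $400\lvert y\rvert$ |

All subgradients of these functions $\sigma$ have $\ell_p$-norm at most $900$. Hence the choice of $\rho_n$ makes Lemma 2.7 applicable.

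Consider a solution starting in $F_N^\pm$. While $\theta$ crosses $I_i$, the increment of $\zeta$ is the image under $A$ of the increment of a curve $z$ in $\mathbb R^5$. This curve is a Lipschitz function of the new time $s=S_i^{-1}\int\lambda$. The new time runs over an interval $[0,S]$ with $S\in[1,3]$, and
$$-\frac{dz}{ds}\in\partial\sigma(y),\qquad y=A^*\nabla g(u), \tag{2.7}$$
for almost every $s$.

We record one consequence for $\sigma=400|\cdot|$. If $y$ is $\frac12$-aligned with $z\ne0$, then $\langle y,z\rangle\ge|y||z|/10$, and so $d|z|/ds\le-40$. Thus:

(∗) If $|z(0)|\le40$ and $y$ is $\frac12$-aligned with $z$ whenever $|z|\ge r$, then $|z(S)|\le r$.

Suppose that the solution has reached $F_n^\pm$, where $2\le n\le N$. Then $\zeta=U_nz+\chi$ with $z=\eta v$. We follow the next four crossings, keeping $\chi$ fixed. By (2.7), $\|z\|_p\le14$ during the first two, and $\|z\|_p\le14+6\cdot900\le C_0$ during the last two. All points at which $g$ is evaluated below lie in $B(\bar\xi,4R)$.

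*First crossing.* Here $dz/ds=w$. The crossing ends with $z=\alpha w+\eta v$ for some $\alpha\in[1,3]$.

*Second crossing.* For the current value of $\theta$, the vector $y$ is the gradient of $G(z)=g(\bar\xi+\theta e+U_nz+\chi)$. Lemma 2.5(i) gives $|z|\ge1$. By (2.6) and Lemma 2.6(iii) with $\varepsilon'=M\varepsilon_n$, the vector $y$ is $\omega_{\delta_n}$-aligned with $z$. By Lemma 2.5(ii), the crossing ends at a point $z^*$ with
$$2<\pm\ell(z^*)<10,\qquad |z^*|\le14\sqrt5\le40 .$$

*Third crossing.* Now
$$\zeta=U_nz+\delta_{n-1}\ell(z^*-z)U_{n-1}v+\chi,$$
and $y$ is the gradient of $g(\bar\xi+\theta e+\zeta)$ with respect to $z$. Apply Lemma 2.6(iii) with $b=\bar\xi+\theta e\in K_1$ and $\varepsilon'=M(\varepsilon_n+2C_0\|\ell\|\delta_{n-1})$. By (2.5) and (2.6),
$$\varepsilon_n+2\varepsilon'\le\tfrac12\nu_{K_1}(\rho_n\varepsilon_0/6).$$
Hence (∗) applies with $r=\varepsilon_0$, and at the end $|\ell(z)|\le1$. At that moment
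$$\zeta=U_nz+\eta'U_{n-1}v+\chi,\qquad \delta_{n-1}\le\pm\eta'\le11\delta_{n-1}. \tag{2.8}$$

*Fourth crossing.* Formula (2.8) persists with $\eta'$ fixed. Apply Lemma 2.6(iii) with $b=\bar\xi+\theta e+\eta'U_{n-1}v\in K_n$ and $\varepsilon'=M\varepsilon_n$. By (2.6), statement (∗) applies with $r=\varepsilon_{n-1}/6$. At the end,
$$\|U_nz+\chi\|\le\varepsilon_{n-1}/2+\varepsilon_n\le\varepsilon_{n-1}.$$
Since now $\theta=\theta_{4n-3}$, the solution has reached $F_{n-1}^\pm$. □

*Proof of Theorem 2.1.* To prove (b), take $\varphi$ from Lemmas 2.7 and 2.8, and choose $\xi_N^\pm\in F_N^\pm$. These points converge to $\bar\xi$.

By Lemma 2.3, for each $N$ there are solutions $u_N^\pm$ on $[0,R]$ starting at $\xi_N^\pm$, and a common step $\tau_N\le1/N$, such that the polygons of $(\varphi,\tau_N,\xi_N^\pm)$ are uniformly within $1/N$ of $u_N^\pm$. By the same lemma, along a subsequence $u_N^\pm$ converge uniformly to solutions $u^\pm$ starting at $\bar\xi$. The polygons have the same limits.

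The sets $F_n^\pm$ are closed, so $u^\pm$ meets $F_n^\pm$ for every $n$. By Lemma 2.7(i), each of $u^\pm$ meets the hyperplane $\{\theta=\theta_{4n+1}\}$ exactly once, no later than at time $\frac43\theta_{4n+1}$. As $F_n^+\cap F_n^-=\varnothing$, the two solutions do not coincide on $[0,\frac43\theta_{4n+1}]$. This proves (b).

If $f$ were stable, then (b) would apply by Lemma 2.2. Interlacing its two sequences of polygons would contradict Definition 1.2 with $\varphi_n=\varphi$. This proves (a). □

## 3. A criterion for Mosco stability

For $\xi,\eta\in\Omega$ put
$$V(\xi,\eta)=g(\xi)+g(\eta)-2g\big(\tfrac{\xi+\eta}2\big),\qquad W(\xi,\eta)=\nabla g(\xi)+\nabla g(\eta)-2\nabla g\big(\tfrac{\xi+\eta}2\big).$$
Condition (3.1) below is a finite difference version of self-concordance, in which a third derivative is bounded by a second one (cf. [2]). The error terms $\varepsilon_j$ are what we use to go beyond Hilbert spaces.

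**Theorem 3.1.** *Suppose that $\Omega=X^*$ and that, on bounded sets, $g$ is uniformly convex and $\nabla g$ is uniformly continuous. Suppose that for every ball $B\subset X^*$ there are numbers $\Lambda_j\ge1$ and $\varepsilon_j\ge0$ such that*
$$\|W\|\le\Lambda_jV+\varepsilon_j\ \text{ on }B\times B\text{ for all }j,\qquad \lim_{j\to\infty}\varepsilon_j\exp(a\Lambda_j)=0\ \text{ for all }a>0. \tag{3.1}$$
*Then, for every $\varphi\in\mathcal L$ and $\xi\in X^*$, equation (1.2) has exactly one solution $u$ on $[0,\infty)$ with $u(0)=\xi$. If $\varphi_n\in\mathcal L$ are equi-Lipschitz, $\text{M-lim}\,\varphi_n=\varphi$, $\xi_n\to\xi$ and $\tau_n\to0$, then the polygons of $(\varphi_n,\tau_n,\xi_n)$ converge to $u$ uniformly on bounded intervals. In particular, $f$ is stable.*

*Proof of Theorem 3.1.* Let $u,\tilde u:[0,T]\to B$ be $L$-Lipschitz curves, and put
$$E=\langle u'-\tilde u',\nabla g(u)-\nabla g(\tilde u)\rangle .$$
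The chain rule gives
$$\frac d{dt}V(u,\tilde u)=\frac12E+\frac12\langle u'+\tilde u',W(u,\tilde u)\rangle .$$
By (3.1) and Gronwall's inequality,
$$\max_{[0,T]}V(u,\tilde u)\le\exp(LT\Lambda_j)\Big(V(u(0),\tilde u(0))+\int_0^TE_++LT\varepsilon_j\Big). \tag{3.2}$$
Consider a sequence of such pairs whose initial distances and integrals $\int_0^TE_+$ tend to zero. In (3.2), pass first to the limit along the sequence and then let $j\to\infty$. Uniform convexity shows that the uniform distances between the curves tend to zero.

For two solutions of (1.2), monotonicity of $\partial\varphi$ gives $E\le0$, which proves uniqueness. For two polygons of $\varphi$ with steps at most $\tau$, it gives $E\le4L\mu(L\tau)$, where $\mu$ is a modulus of continuity of $\nabla g$ on a suitable ball. So the polygons starting at $\xi$ form a Cauchy family as $\tau\to0$. By Lemma 2.3(i), their limit $u$ is a solution.

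Finally, let $u_n$ be the polygon of $(\varphi_n,\tau_n,\xi_n)$, and let $x=\nabla g(u)$. Write $-u_n'\in\partial\varphi_n(x_n)$, where $x_n-\nabla g(u_n)\to0$ uniformly on $[0,T]$. At almost every fixed time,
$$\langle u_n'-u',x_n-x\rangle\le\varphi_n(x)-\varphi_n(x_n)-\langle u',x_n-x\rangle. \tag{3.3}$$
By (M2) and the common Lipschitz constant, $\varphi_n(x)\to\varphi(x)$. If a subsequence of the bounded sequence $\{x_n\}$ converges weakly to $y$, then by (M1) the upper limit of the right side of (3.3) along it is at most
$$\varphi(x)-\varphi(y)-\langle u',y-x\rangle\le0.$$
Hence $E_+\to0$ almost everywhere for the pairs $(u_n,u)$. Dominated convergence and (3.2) finish the proof. □

In a Hilbert space, (3.1) holds with $\varepsilon_j=0$ whenever the Hessian of $g$ is Lipschitz and uniformly positive definite on bounded sets. The next example uses a kind of space studied by Johnson [10].

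**Theorem 3.2.** *There exists a separable reflexive Banach space, not isomorphic to a Hilbert space, which carries a Legendre function satisfying the hypotheses of Theorem 3.1.*

*Proof of Theorem 3.2.* For $2<p\le3$, let $J_p$ be the gradient of $\frac12\|\cdot\|_p^2$ on $\ell_p^k$. It is $2$-Lipschitz into $\ell_{p'}^k$. We claim that
$$\|J_pa+J_pb-2J_p(\tfrac{a+b}2)\|_{p'}\le\vartheta(p)(\|a\|_p+\|b\|_p), \tag{3.4}$$
where $\vartheta(p)$ does not depend on $k$ and tends to zero as $p\to2$.

By homogeneity, assume that $\|a\|_p+\|b\|_p=1$. Define $j$ and $J$ for this $p$ as in Section 2. On the unit ball,
$$\|J_pz-Jz\|_{p'}\le\max_{0\le t\le1}(t-t^{p-1})=o(1).$$
Also, by homogeneity and uniform convergence on $[-1,1]$,
$$|j(s)+j(t)-2j(\tfrac{s+t}2)|\le o(1)(|s|+|t|)^{p-1}.$$
Applying this coordinatewise and taking $\ell_{p'}$-norms proves (3.4).

Put $\Lambda_0=1$ and proceed recursively. Let $\alpha_n=2^{-n}\exp(-\Lambda_{n-1}^2)$. Choose $p_n\in(2,3]$ with $\vartheta(p_n)\le\alpha_n$, and then $k_n$ with $k_n^{1/2-1/p_n}\ge n$. On $E_n=\ell_{p_n}^{k_n}$, convolve $\frac12\|\cdot\|^2$ with an even smooth probability density of small support, subtract the value at zero, and add a small positive multiple of $|\cdot|^2$.

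This gives an even, strongly convex function $g_n$ with $g_n(0)=0$, with bounded third derivative, and with a $3$-Lipschitz gradient satisfying
$$\|\nabla g_n(a)-J_{p_n}a\|\le\alpha_n(1+\|a\|). \tag{3.5}$$
Let $V_n,W_n$ be the second differences associated with $g_n$. By strong convexity and Taylor's formula, we can choose $\Lambda_n\ge\Lambda_{n-1}+1$ such that $\|W_n\|\le\Lambda_nV_n$ everywhere.

Let $X$ be the reflexive space whose dual is the $\ell_2$-sum of the spaces $E_n$. The Banach–Mazur distance from $E_n$ to $\ell_2^{k_n}$ is at least $n$, so $X$ is not isomorphic to a Hilbert space. Define $g(\xi)=\sum_ng_n(\xi_n)$. This function is finite and strictly convex, and its gradient is $3$-Lipschitz. Since $\sum\alpha_n\le\frac12$, inequality (3.5) gives $g(\xi)\ge\frac14\|\xi\|^2-\frac12\|\xi\|$. Hence $g$ and $f=g^*$ are finite, strongly coercive, strictly convex and differentiable, and so they are Legendre.

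Fix $r\ge1$ and consider the ball $B(0,r)$. The sum of the first $m$ functions $g_n$ is strongly convex in the first $m$ components. By (3.5), the remaining sum differs by at most $2r^22^{-m}$ from half the squared norm of the remaining components. The spaces $E_n$ have a common modulus of convexity, so $X^*$ is uniformly convex.

Thus, if $V(\xi^i,\eta^i)\to0$ in this ball, the first $m$ components of $\xi^i-\eta^i$ tend to zero, and the upper limit of the norm of the rest tends to zero as $m\to\infty$. This proves that $g$ is uniformly convex on the ball.

Finally, (3.4) and (3.5) give $\|W_n\|\le10r\alpha_n$ on the ball. Therefore
$$\|W\|\le\sum_{n\le m}\Lambda_nV_n+10r\sum_{n>m}\alpha_n\le\Lambda_mV+10r\exp(-\Lambda_m^2)$$
for every $m$, and (3.1) follows. □

## 4. Corollaries of Theorems 2.1 and 3.1

An infinite-dimensional Lebesgue, Sobolev or Schatten space of exponent $p$ contains an isomorphic copy of $\ell_p$, so it is not near-Hilbert unless $p=2$. For these spaces our question has a complete answer.

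**Corollary 4.1.** *Let $1<p<\infty$, and let $X$ be an infinite-dimensional space $L^p(\mu)$, a space $W^{k,p}(G)$ over a nonempty open set $G\subset\mathbb R^d$, or the Schatten class $S_p$. Then $X$ carries a stable Legendre function if and only if $p=2$.*

If the norms of $X$ and $X^*$ are Fréchet differentiable away from zero, then every duality mapping $\mathcal J_r=\nabla(\frac1r\|\cdot\|^r)$, $1<r<\infty$, is a homeomorphism. Single proximal steps are then stable by [7, Corollary 3.2]. Theorem 2.1(b) shows that no such renorming makes the flows unique.

**Corollary 4.2.** *Suppose that the reflexive space $X$ is not near-Hilbert and that its norm and the dual norm are Fréchet differentiable away from zero. For every $r\in(1,\infty)$ and $x_0\in X$ there is $\varphi\in\mathcal L$ such that the problem*
$$\tfrac d{dt}\mathcal J_r(x)+\partial\varphi(x)\ni0,\qquad x(0)=x_0,$$
*has two solutions which coincide on no interval $[0,t]$, $t>0$.*

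The Hilbert space theory rests on the nonexpansiveness of resolvents. Outside near-Hilbert spaces, this property cannot be recovered even by choosing a metric adapted to both $f$ and $\varphi$.

**Corollary 4.3.** *Let $X$, $f$ and $\varphi$ be as in Theorem 2.1(b). There do not exist a constant $C\ge0$ and a metric $d$ on $\Omega$, inducing the norm topology, such that $\nabla f\circ\operatorname{Prox}^f_{\tau\varphi}$ is $(1+C\tau)$-Lipschitz with respect to $d$ for all small $\tau>0$.*

Indeed, after $\lfloor t/\tau_n\rfloor$ steps the orbits starting at $\xi_n^\pm$ would be at $d$-distance at most $\exp(Ct)\,d(\xi_n^+,\xi_n^-)$. This tends to zero, which would give $u^+(t)=u^-(t)$ for all $t\in[0,R]$.
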